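# Theory-Generating Abduction with Arbitrarily Many Hidden Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirata showed that a two-clause list program is determined by examples of fixed small depth, provided that the examples display all of its arguments. We study programs whose work is done by auxiliary predicates that never appear in the examples, with no bound on the number of hidden arguments or on the size of the program. First, we consider *weakly reducing programs with hidden arguments*. On lists, such a program is determined by the inputs of length at most four, three is not enough, and an equivalent program can be constructed in polynomial time. Then we allow mutual structural recursion over any data type, and define the *control* of a program as the number of ways in which it can rearrange its arguments. Our main theorem states that, for every data type and every bound on the control, one finite set of inputs determines all programs, whatever their arity and size. Their values on every other input can be computed from these examples in polynomial time. Every total regular string function has finite control, and the dependence on the control cannot be removed.

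## 1 Introduction

In Peirce's account of inquiry, abduction is the step that proposes a hypothesis for an unexpected observation [Pei65]. Hirata [Hir95] studied the case in which the hypothesis is a whole logic program and the observations are *good examples*, a notion taken from inductive inference [FKW93, LNW94]. His programs have one base clause and one recursive clause, which may add an element at either end of each of $n$ lists. Examples with refutations of length three determine such a program, and this length does not depend on $n$.

Three restrictions limit that result. Every argument is visible in the examples. The algorithm inspects $2^n$ ways of choosing the ends at which the lists grow. The recursion is a single loop over lists, and Hirata asked for other data structures and other recursions.

The first restriction is the serious one, because it sets aside predicate invention. A program usually builds its answer from accumulators of auxiliary predicates, and an example shows only their concatenation. The learner does not know how many there are, where one ends, or which part of the input produced a given letter.

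Other results with guarantees also restrict this hidden structure or reveal it.

- Cohen's algorithms for recursive clauses invent no predicates [Coh95].
- The top-down transducers of Lemay, Maneth and Niehren output trees, in which the boundaries between recursive calls are preserved [LMN10].
- The tree-to-word transducers of Boiret [Boi16] and of Mayer, Hamza and Kunčak [MHK17] process each subterm at most once. The latter paper, which gives test sets and a polynomial algorithm for one accumulator, is the closest to Sections 3 and 4.
- Bojańczyk learns all regular string functions when each output letter is marked with its origin [Boj14].
- Dolatian and Heinz learn reduplication when the boundary between the copies is given [DH18].

The bounds on distinguishing inputs that come from equivalence algorithms [AC11, SMK18] grow with the number of accumulators. They therefore give no finite sample when that number is unknown.

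We show that Hirata's independence of the arity survives when the arguments are hidden, and that it holds for general structural recursion.

1. Weakly reducing programs with hidden arguments are determined by the lists of length at most 4, which is optimal, and by the trees with at most 7 inner nodes (Theorem 1).
2. On lists over an alphabet $A$, they are constructed in polynomial time from $O(|A|^2)$ examples (Theorem 2).
3. For every data type and every $\mu$, one finite set of inputs determines all structural programs of control at most $\mu$ (Theorem 3). All their other values follow in polynomial time (Theorem 4).

The proofs rest on a theorem of Saarela about word equations with one exponent [Saa19], which already settles weakly reducing programs on lists over one letter. We extend it to any number of independent exponents (Lemma 2). The reduction to pairs of exponents is modelled on the projection lemma for partially commuting letters [CP85]. Two other ideas are borrowed: cancellation in a free group, from work on test sets [KPR95], and the pumping of idempotent loops, from work on streaming transducers [FJL+24].

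Section 2 proves the lemmas on words. Sections 3 and 4 treat weakly reducing programs. Section 5 introduces general programs and their control, and Section 6 proves the main theorem.

## 2 Preliminary

Let $\Sigma$ be a finite ordered alphabet. We regard $\Sigma^*$ as a subset of the free group on $\Sigma$, and compare infinite words lexicographically. A nonempty word is *primitive* if it is not a proper power.

A *pumped word* in the variables $z_1,\dots,z_m$ is an expression

$$U=x_0\,u_1^{z_{c_1}}\,x_1\cdots u_r^{z_{c_r}}\,x_r\qquad(x_i,u_i\in\Sigma^*).$$

For $\kappa\in\mathbb Z^m$, its value $U(\kappa)$ lies in the free group. We call $u_i^{z_{c_i}}$ a *pump* of *colour* $c_i$. By dropping empty pumps and splitting $(p^e)^z$ into $e$ copies of $p^z$, we always assume that each $u_i$ is primitive.

The *site* of the $i$th pump is $s_i=x_0\cdots x_{i-1}$. Its *unit* is $\gamma_i=s_iu_is_i^{-1}$, and its *end* is the infinite word $s_iu_i^\omega$. Telescoping gives

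$$U(\kappa)=\gamma_1^{\kappa_{c_1}}\cdots\gamma_r^{\kappa_{c_r}}\;U(0).\tag{1}$$

**Lemma 1** For $x,y\in\Sigma^*$ and primitive $p,q$, we have $xpx^{-1}=yqy^{-1}$ if and only if $xp^\omega=yq^\omega$.

**Proof** The reduced forms of $xp^nx^{-1}$ converge to $xp^\omega$, which gives one direction. Conversely, let $xp^\omega=yq^\omega$ with $|x|\le|y|$. Then $y=xp^js$ for some factorization $p=st$, and $q^\omega=(ts)^\omega$. Both $q$ and $ts$ are primitive, so $q=ts$. Hence $yqy^{-1}=xpx^{-1}$. □

We use the following published result.

**Saarela's theorem** [Saa19] If an equality of words

$$x_0u_1^kx_1\cdots u_r^kx_r=y_0v_1^ky_1\cdots v_s^ky_s$$

holds for three positive integers $k$, then it holds for all $k\ge0$.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb Z^m$. The *test vectors* are

$$0,\qquad ke_a,\qquad ke_a+e_b\qquad(1\le k\le3,\ a\ne b).$$

The coordinates of a test vector are nonnegative and sum to at most 4.

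**Lemma 2** Let $U$ and $V$ be pumped words that agree on all test vectors. Then:

1. For every colour $a$, the pumps of colour $a$ have the same sequence of units in $U$ and in $V$. We identify the $l$th pump of colour $a$ in $U$ with the $l$th in $V$.
2. Two pumps with different units occur in the same order in $U$ and in $V$.
3. $U(\kappa)=V(\kappa)$ for all $\kappa\in\mathbb Z^m$.

**Proof** We begin with one variable.

(∗) *If two pumped words in one variable agree at $0,1,2,3$, they have the same sequence of units.*

By Saarela's theorem they agree for all $k\ge0$. If one has a pump, the lengths grow, so both have one. As $k$ grows, the values of each converge to the end of its first pump. By Lemma 1 the two first pumps have the same unit $\gamma$. By (1), deleting them multiplies both values on the left by $\gamma^{-k}$. The shorter pumped words therefore agree for all $k\ge0$, and (∗) follows by induction.

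Statement 1 is (∗) with all variables but $z_a$ set to 0.

For statement 2, fix colours $a\ne b$ and set the other variables to 0. Call a pair of pumps of these two colours *bad* if their units differ and their orders in $U$ and $V$ are opposite. Suppose that bad pairs exist. Among their members, choose a pump whose end $\xi$ is greatest. By symmetry, let its colour be $a$, and let $\gamma$ be its unit.

After exchanging $U$ and $V$ if necessary, more pumps of colour $b$ precede the chosen pump in $V$ than in $U$. Let $E$ be the product of the units of those that precede it in $U$. Let $\delta_1,\dots,\delta_s$ be the units of the additional ones, and put $D=\delta_1\cdots\delta_s$. Each additional pump either has end $\xi$ or forms a bad pair with the chosen pump. So all their ends are at most $\xi$, and at least one is smaller.

Now set $z_b=1$. This gives two pumped words in $z_a$ that agree at $0,1,2,3$. By (1), the chosen pump has unit $E\gamma E^{-1}$ in the first and $ED\gamma D^{-1}E^{-1}$ in the second. Hence (∗) gives

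$$\gamma=D\gamma D^{-1}.\tag{2}$$

Using the sites in $V$, write $\gamma=ypy^{-1}$ and $\delta_j=y_jq_jy_j^{-1}$. Each of $y_1,\dots,y_s,y$ is a prefix of the next. On infinite words beginning with $y_j$, define

$$\varphi_j(y_j\eta)=y_jq_j\eta.$$

The element $Dy$ is the word obtained from $y$ by making these insertions for $j=s,\dots,1$. Thus (2) and Lemma 1 give

$$\varphi_1\cdots\varphi_s(\xi)=(Dy)p^\omega=yp^\omega=\xi.\tag{3}$$

Each $\varphi_j$ is strictly increasing. If $y_jq_j^\omega=\xi$, then $\varphi_j(\xi)=\xi$. If $y_jq_j^\omega<\xi$, then $\varphi_j(\xi)<\xi$, since otherwise all iterates $\varphi_j^n(\xi)$, and hence their limit $y_jq_j^\omega$, would be at least $\xi$. So $\varphi_j(\xi)\le\xi$ for every $j$, with at least one strict inequality. It follows that $\varphi_1\cdots\varphi_s(\xi)<\xi$, contradicting (3).

For statement 3, sort the pumps of $U$ into the order of $V$ by exchanging adjacent inverted pairs. By statement 2, each exchange is between powers of the same unit. It leaves the product in (1) unchanged, and $U(0)=V(0)$. □

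**Lemma 3** Fix $m$. Given a word $w_\kappa$ for each test vector $\kappa$, a procedure *FIT* finds in polynomial time a pumped word $V$ with $V(\kappa)=w_\kappa$ for all these $\kappa$, if one exists.

**Proof** Form a graph whose vertices are the tuples consisting of one prefix of each $w_\kappa$. An edge either appends the same letter to all components, or appends $u^{\kappa_c}$ to each component $\kappa$, where $c$ is a colour and $u$ is a primitive factor of $w_{e_c}$. The graph has polynomial size. Its paths from the empty tuple to $(w_\kappa)_\kappa$ are the required pumped words. □

## 3 Weakly Reducing Programs with Hidden Arguments

A *data type* is a finite set $\Gamma$ of constructors with ranks, at least one of rank 0. An *input* is a ground term over $\Gamma$. Its nodes of positive rank are *inner*. Lists over $A$ have the constructor $nil$ and a unary constructor $d(a,\cdot)$ for each $a\in A$.

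Outputs are lists over $\Sigma$, written as words. Thus $aX$ is Hirata's dotted pair $d(a,X)$, $Xa$ is his concatenation $c(a,X)$, and $XY$ appends two lists.

**Definition 1** A program $P$ is *weakly reducing with hidden arguments*, written $P\in\mathcal{WH}$, if it consists of the following clauses.

1. One clause $p(T,t)\leftarrow q(T,X_1,\dots,X_n)$, where $t$ is a word over $\Sigma\cup\{X_1,\dots,X_n\}$.
2. For each constructor $f$ of rank $r\ge0$, one clause
$$q(f(T_1,\dots,T_r),t_1,\dots,t_n)\leftarrow q(T_1,X^1_1,\dots,X^1_n),\dots,q(T_r,X^r_1,\dots,X^r_n).$$
Here $t_i$ contains each of $X_i^1,\dots,X_i^r$ exactly once, in any order, and otherwise only letters of $\Sigma$.

For every input $s$ there is a unique word $P(s)$ with $P\vdash p(s,P(s))$. Two programs are *equivalent* if they define the same function. Examples are facts about $p$ alone, and $n$ is unknown.

A program of Hirata's class $\mathcal{WR}_{\{d,c\}}$ on flat lists takes this form once its base fact is instantiated. The input records the values of the element variables at each step, and $t$ lists all arguments with separators. Unlike Hirata, we assume that the input is a designated argument.

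**Definition 2** A fact $p(s,P(s))$ is a *good example* for $P\in\mathcal{WH}$ if $s$ has at most 7 inner nodes. For lists, we require length at most 4.

**Theorem 1** Two programs in $\mathcal{WH}$ with the same good examples are equivalent. For lists over at least two letters, 4 cannot be replaced by 3.

**Proof** Let $s$ be an input with the fewest inner nodes on which $P$ and $P'$ differ. Call an inner node *thin* if at most one of its children is inner. At a thin node, put a hole in place of the inner child, or of any child if none is inner. This gives a context $C$ with one inner node, and different thin nodes give disjoint contexts.

In either program, $C$ acts on the $i$th argument as $X_i\mapsto\alpha_iX_i\beta_i$ with constant words $\alpha_i,\beta_i$. So $k$ nested copies act as $X_i\mapsto\alpha_i^kX_i\beta_i^k$.

Suppose that $s$ has five thin nodes. Let $s_\kappa$ be obtained by replacing the $j$th of the five contexts by $\kappa_j$ copies. Then $P(s_\kappa)$ and $P'(s_\kappa)$ are pumped words in $\kappa$. For a test vector, $s_\kappa$ has fewer inner nodes than $s$, so they agree there. By Lemma 2 they agree at $(1,1,1,1,1)$, a contradiction.

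Thus $s$ has at most four thin nodes. In a list, every inner node is thin. In general, the tree of inner nodes has at most four leaves and hence at most three branching nodes, so it has at most seven nodes.

For the lower bound we use an identity from [KP96]. Put $y=01010$ and $B(j)=(01)^j0^j(10)^j$, so that $B(j)=y^j$ for $j=0,1,2$. For a list with $i$ letters $a$ and $j$ letters $b$, consider the outputs

$$y^iB(j)\qquad\text{and}\qquad B(j)y^i.$$

Both are computed in $\mathcal{WH}$ with four hidden arguments. They agree if $i=0$ or $j\le2$, and hence on all lists of length at most 3. On $abbb$ they differ in the sixth letter. □

## 4 Theory-Generating Abduction for $\mathcal{WH}$

Let the inputs be lists over $A$. A *pass* is a map $h:A^*\to\Sigma^*$ that is either *forward*, with $h(a_1\cdots a_m)=h(a_1)\cdots h(a_m)$, or *backward*, with $h(a_1\cdots a_m)=h(a_m)\cdots h(a_1)$. The left end of a hidden argument produces a forward pass and the right end a backward pass. So $\mathcal{WH}$ computes exactly the functions

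$$F(w)=x_0h_1(w)x_1\cdots h_r(w)x_r.\tag{4}$$

To turn (4) into a program, use one initially empty argument for each pass, with head term $h_i(a)X_i$ or $X_ih_i(a)$.

Fix a target (4). It gives pumped words $U_a=F(a^z)$ and $U_{ab}=F(a^{z_1}b^{z_2})$, where $a=b$ is allowed. An *event of $a$* is a pump $e$ of $U_a$, and $\gamma(e)$ denotes its unit. Each event comes from one pass. The pumps of $U_{ab}$ are the events of $a$ in colour 1 and those of $b$ in colour 2.

Let $e$ and $e'$ be events of $a$ and $b$ with different units. Put $o(e,e')=1$ if $e$ in colour 1 precedes $e'$ in colour 2 in $U_{ab}$, and $o(e,e')=0$ otherwise. From (4) we read off the following table.

| Passes of $e$ and $e'$ | $o(e,e')$ | $o(e',e)$ |
|---|---|---|
| that of $e$ is earlier | 1 | 0 |
| that of $e$ is later | 0 | 1 |
| the same forward pass | 1 | 1 |
| the same backward pass | 0 | 0 |

Join two events if their units differ and the two bits are equal. The connected components are called *blocks*. A pass whose events have at least two different units forms one block, and the table gives its direction. The events of any other pass are singleton blocks, which we regard as forward.

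Write $B\to B'$ if some $e\in B$ and $e'\in B'$ have different units and bits $(1,0)$. By the table, this relation is acyclic. Let $g_B(a)$ be the ordered product of the units of the events of $a$ in $B$. Extend $g_B$ to $A^*$ forward or backward, according to the direction of $B$.

```
Algorithm CONSTRUCT_WH(G, P)
input   G : the good examples for a list program in WH
output  P : an equivalent program in WH
1  apply FIT to the values of each U_a and each U_ab on the test vectors;
2  read off the events, their units, and the bits o(e,e');
3  compute the blocks, their directions, the maps g_B, and the relation ->;
4  for each block B, in a topological order of ->
       x(B) := the shortest prefix x of F(nil) such that
                 x^(-1) g_B(a) x is in Sigma* for every a, and
                 |x| >= |x(B')| whenever B' -> B;
5  sort the blocks by |x(B)|, breaking ties by the order of step 4;
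6  in this order, insert into F(nil), after the prefix x(B),
       the pass  w |-> x(B)^(-1) g_B(w) x(B);
7  output the program of the resulting expression (4)
```

Figure 1: Algorithm *CONSTRUCT_WH*

**Theorem 2** *CONSTRUCT_WH* outputs a program equivalent to the target. It uses $O(|A|^2)$ good examples and runs in time polynomial in $|A|$ and their total length.

**Proof** Step 1 uses only the inputs $a^k$, $a^kb$ and $ab^k$ with $k\le3$. By statements 1 and 2 of Lemma 2, the fitted pumped words give the same events, units and bits as the target.

We claim that

$$F(w)=\Big(\prod_Bg_B(w)\Big)F(nil)\tag{5}$$

for every linear order of the blocks that extends $\to$. For the order of the target's passes, this follows by telescoping as in (1). Here a pass with a single unit is the product of its singleton blocks, because their values commute.

If two distinct blocks are joined by no arrow, the table shows that all their events have the same unit. Their values therefore commute. Any two linear extensions are connected by exchanges of adjacent blocks of this kind, which proves (5).

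For a block $B$ in the $i$th pass of the target, put $x^*(B)=x_0\cdots x_{i-1}$. These prefixes satisfy both conditions of step 4 among themselves. By induction along the topological order, $x(B)$ exists and $|x(B)|\le|x^*(B)|$.

The order of step 5 extends $\to$, and the prefixes $x(B)$ are nondecreasing along it. Step 6 therefore produces an expression (4), which telescopes to the right side of (5).

The number of events of $a$ is at most $|F(a)|$, and *FIT* is used with at most two variables. Hence all steps take polynomial time. □

**Example 1** Let $F(w)$ be $w$ followed by its reversal, over $A=\{a,b\}$. Then $U_{ab}=a^{z_1}b^{z_2}b^{z_2}a^{z_1}$, and each letter has two events. The first events form a forward block and the second events a backward block. The algorithm invents two arguments and returns

$$\begin{array}{l}p(T,X_1X_2)\leftarrow q(T,X_1,X_2),\\ q(d(x,T),\,xX_1,\,X_2x)\leftarrow q(T,X_1,X_2)\qquad(x\in A),\\ q(nil,\varepsilon,\varepsilon).\end{array}$$

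For each fixed tree type $\Gamma$, polynomial construction also follows from Theorem 1. An argument that is used in the output is specified by a bounded number of constant words, each a factor of a good example, and by the orders of the children. There are polynomially many such candidates. The path search of Lemma 3 finds a concatenation of candidates and letters that matches all good examples.

## 5 Introducing Arbitrary Auxiliary Predicates

Programs in $\mathcal{WH}$ cannot distinguish cases by a property of a subterm. Nor can they reset, exchange or merge their arguments. We now allow all of these.

**Definition 3** A *structural program* has finitely many auxiliary predicates, each with one input argument and any number of list arguments. For each constructor $f$ of rank $r$ and all auxiliary predicates $q_1,\dots,q_r$, it has exactly one clause

$$q(f(T_1,\dots,T_r),t_1,\dots,t_n)\leftarrow q_1(T_1,\bar X^1),\dots,q_r(T_r,\bar X^r).$$

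The variables in the tuples $\bar X^j$ are all distinct, and the $t_i$ are arbitrary words over these variables and $\Sigma$. For each auxiliary $q$ there is also one clause $p(T,t)\leftarrow q(T,\bar X)$, with $t$ a word over $\bar X$ and $\Sigma$.

Exactly one auxiliary predicate holds of each input, with unique arguments. So $P(s)$ is again well defined.

A *context* is an input with one hole. If $q(T,\bar X)$ holds at the hole, the clauses derive some $q'(C[T],\bar t)$ at the root of the context $C$. Erasing all letters of $\Sigma$ from $\bar t$ gives its *skeleton*. The *type* of $C$ is the map that sends each $q$ to $q'$ together with this skeleton. Erasing commutes with substitution, so types form a monoid under composition of contexts.

**Definition 4** The *control* of $P$ is the larger of the number of its auxiliary predicates and the number of its types. The class $\mathcal{BC}_\mu$ consists of the structural programs of control at most $\mu$.

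**Example 2**

1. $\mathcal{WH}\subseteq\mathcal{BC}_1$.
2. Consider a text divided by separators. Let $X$ accumulate a transformation of the current word, and let a separator act as $(X,Y)\mapsto(\varepsilon,X\#Y)$. There are two types. There are still two with any number of such pairs, each with its own constants and direction.
3. A program is *copyless* if no variable occurs twice in the head of an auxiliary clause. It then has finitely many skeletons, so its control is finite. On lists these are the total streaming string transducers, which compute the total regular, or MSO-definable, string functions [AC10].

A bound on the predicates alone would not be enough.

**Proposition 1** No finite set of lists determines all copyless programs with one auxiliary predicate.

**Proof** Take $n$ initially empty arguments, the update $(X_1,\dots,X_n)\mapsto(a,X_1,\dots,X_{n-1})$, and the output $X_n$. This program agrees with the constant $\varepsilon$ exactly on the lists of length less than $n$. □

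## 6 Theory-Generating Abduction for $\mathcal{BC}_\mu$

Fix $\Gamma$ and $\mu$. All constants in this section are computable from these two alone. Write $|s|$ for the number of nodes of $s$.

In the proof of Theorem 1, every context could be pumped, and could also be deleted. Here neither operation need produce a pumped word. We shall instead express a large input through smaller ones by giving some exponents the value $-1$.

First we make the construction independent of the unknown program. A *table* consists of:

- a set $Q$ and a monoid $M$, each with at most $\mu$ elements;
- a map $(f,q_1,\dots,q_r)\mapsto q\in Q$;
- a map $(f,i,(q_j)_{j\ne i})\mapsto M$.

The first map evaluates inputs in $Q$. The second then evaluates a context in $M$, by multiplying along the path from the hole to the root. Call two contexts *similar* if they have the same value in every table. There are finitely many tables up to isomorphism, so similarity is decidable and has finitely many classes. Each $P\in\mathcal{BC}_\mu$ gives a table whose values on contexts are its types. Hence similar contexts have the same type in every such program.

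A *place* in an input consists of six nodes $v_0,\dots,v_5$, in ascending order on a path, such that the contexts between any two of them are all similar. Let $C_l$ be the context with hole $v_l$ and root $v_{l+1}$. The place *occupies* the nodes of $C_0,\dots,C_4$. In every $P\in\mathcal{BC}_\mu$, these five contexts have one common type, and it is idempotent.

**Lemma 4** There is a constant $B$ such that every input $s$ with $|s|\ge B$ has at least $|s|/B$ disjoint places, each occupying at most $B$ nodes. They can be found in polynomial time.

**Proof** By Ramsey's theorem there is an $R$ such that every path of $R$ nodes contains a place. Let $\rho\ge2$ bound the ranks, and put $H=1+\rho^{R+1}$ and $B=2RH$.

Call a node *tall* if its subterm has a descending path of $R$ nodes. Other subterms have fewer than $\rho^R$ nodes. So the tall nodes form a tree $S$ containing the root. A tall node together with the subterms at its non-tall children has at most $H$ nodes, which gives $|s|\le H|S|$.

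Let $S$ have $\ell$ leaves. It has fewer than $\ell$ branching nodes, and its remaining nodes form fewer than $2\ell$ chains. Cut these chains into $c$ segments of $R$ nodes, leaving fewer than $R$ nodes of each chain. Then

$$|S|\le2\ell+Rc+2\ell(R-1)\le2R(\ell+c).$$

The subterm at each leaf of $S$ contains a place of at most $H$ nodes. Each segment gives a place of at most $RH$ nodes. These $\ell+c\ge|s|/B$ places are disjoint. Each is found by a search of bounded size. □

For $i,j\ge0$, the *$(i,j)$-variant* of a place replaces its five contexts, listed from the inside out, by

$$C_0,\ C_1,\ (C_2,C_3,C_1)^i,\ (C_3,C_1)^j,\ C_3,\ C_4.$$

The $(0,0)$-variant deletes $C_2$. Increasing $i$ or $j$ by one adds at most as many nodes as the place occupies.

**Lemma 5** Let $P\in\mathcal{BC}_\mu$, and let $q(T,\bar X)$ hold at the bottom of a place. The place and all its variants give the same predicate at the top. Each argument at the top of the $(i,j)$-variant is given by a pumped word in $(i,j)$ over $\Sigma\cup\bar X$, whose pumps contain only letters of $\Sigma$. Its value at $(1,-1)$ is the corresponding argument at the top of the original place.

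**Proof** Let $q'$ be the predicate after $C_0$. The common type is idempotent, so each of the five contexts sends $q'$ to $q'$. They do so with the same skeleton $e$, which is an idempotent substitution on the variables of $q'$.

Call a variable $X$ *reset* if $e(X)=\varepsilon$. Call it *kept* if $e(X)$ consists of one occurrence of $X$ and otherwise of reset variables. We claim that every variable occurring in some $e(Y)$ is reset or kept.

If $X$ is not reset, then $e(X)$ contains a variable that is not reset, because $e(e(X))=e(X)\ne\varepsilon$. The word $e(Y)$ is fixed by $e$. Counting its non-reset variables shows that the image of each contains exactly one non-reset variable. Comparing them in order shows that this is the variable itself. The claim follows.

Let $k,l\in\{1,2,3\}$. After $C_k$, each reset variable holds a constant word depending only on that variable and $k$. So when $C_l$ directly follows $C_k$, it acts on a kept variable $Z$ as

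$$Z\mapsto\alpha_{kl}Z\beta_{kl},$$

with $\alpha_{kl},\beta_{kl}\in\Sigma^*$ depending only on $Z,k,l$. Let $Z_1$ be the value of $Z$ after the first $C_1$. Just before $C_4$, its value in the variant is

$$\alpha_{13}(\alpha_{31}\alpha_{13})^j(\alpha_{31}\alpha_{23}\alpha_{12})^i\;Z_1\;(\beta_{12}\beta_{23}\beta_{31})^i(\beta_{13}\beta_{31})^j\beta_{13}.$$

At $(i,j)=(1,-1)$ this reduces in the free group to $\alpha_{23}\alpha_{12}Z_1\beta_{12}\beta_{23}$. That is the value of $Z$ just before $C_4$ in the original place.

At that point the reset variables hold the same constants in the place and in all its variants, since the last context applied is $C_3$. By the claim, $C_4$ reads only reset and kept variables. Applying it proves the lemma. □

Put $K=8B$ and $N=8B^2$, and let $\kappa^*=(1,-1,\dots,1,-1)\in\mathbb Z^{2K}$.

**Lemma 6** For every input $s$ with $|s|\ge N$ there are inputs $s_\kappa$, for $\kappa\in\mathbb N^{2K}$, with the following properties.

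1. For a test vector $\kappa$, the input $s_\kappa$ is computable from $s$ in polynomial time, and $|s_\kappa|\le(1-\frac1{4B})|s|$.
2. For every $P\in\mathcal{BC}_\mu$ there is a pumped word $U_P$ with $U_P(\kappa)=P(s_\kappa)$ for all $\kappa\in\mathbb N^{2K}$, and $U_P(\kappa^*)=P(s)$.

**Proof** Let $g=\lfloor|s|/N\rfloor$, so that $g\ge|s|/(16B^2)$ and $Kg\le|s|/B$. By Lemma 4, choose $Kg$ disjoint places and divide them into $K$ groups of $g$. Obtain $s_\kappa$ by replacing each place of the $l$th group by its $(\kappa_{2l-1},\kappa_{2l})$-variant.

The coordinates of a test vector sum to at most 4. Therefore

$$|s_\kappa|\le|s|-Kg+4Bg=|s|-4Bg\le\Big(1-\frac1{4B}\Big)|s|.$$

For statement 2, evaluate $P$ from the leaves upward. By Lemma 5, the clauses used outside the places are the same in $s$ and in every $s_\kappa$. Such a clause concatenates pumped words. A place substitutes pumped words for variables that lie outside its pumps. Both operations yield pumped words, and both commute with evaluation in the free group. By Lemma 5 again, evaluation at $\kappa^*$ reproduces the computation on $s$. □

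**Definition 5** A fact $p(s,P(s))$ is a *good example* for $P$ in $\mathcal{BC}_\mu$ if $|s|<N$.

**Theorem 3** Two programs in $\mathcal{BC}_\mu$ with the same good examples are equivalent. The bound $N$ depends only on $\Gamma$ and $\mu$, and not on the arities, the sizes or the output alphabet of the programs.

**Proof** We show $P(s)=P'(s)$ by induction on $|s|$. For $|s|<N$ this is the assumption. Otherwise, Lemma 6 and the induction hypothesis show that $U_P$ and $U_{P'}$ agree on the test vectors. By Lemma 2 they agree at $\kappa^*$. □

Membership in $\mathcal{BC}_\mu$ is decidable: generate the types until they close up or exceed $\mu$ in number. So enumeration finds a program in $\mathcal{BC}_\mu$ consistent with the good examples, and it is correct by Theorem 3. The function itself can be computed without any search for a program.

```
Algorithm EXTRAPOLATE(G, s)
input   G : the good examples for a program P in BC_mu;  s : an input
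output  P(s)
if |s| < N then return the value listed in G;
for each test vector k in 2K variables
    w_k := EXTRAPOLATE(G, s_k);          /* s_k as in Lemma 6 */
V := FIT((w_k));
return the reduced form of V(1,-1, ..., 1,-1)
```

Figure 2: Algorithm *EXTRAPOLATE*

**Theorem 4** For fixed $\Gamma$ and $\mu$, *EXTRAPOLATE* computes $P(s)$ in time polynomial in $|s|$ and the total length $L$ of the good examples.

**Proof** By induction, $w_\kappa=U_P(\kappa)$ for every test vector. So *FIT* succeeds, and Lemma 2 gives $V(\kappa^*)=U_P(\kappa^*)=P(s)$.

Each call makes a constant number of recursive calls, on inputs smaller by a constant factor. The depth is thus $O(\log|s|)$, and there are $|s|^{O(1)}$ calls.

The exponent sum of $V(\kappa)$ is an affine function of $\kappa$, and on $\Sigma^*$ it is the length. Hence the returned word has length

$$|w_0|+\sum_{l=1}^K\big(|w_{e_{2l-1}}|-|w_{e_{2l}}|\big)\le(K+1)\max_\kappa|w_\kappa|.$$

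All returned words therefore have length at most $L|s|^{O(1)}$. By Lemmas 3 and 6, each call takes polynomial time. □

Theorem 3 also gives test sets that work for an unbounded number of machines at once.

**Corollary 1** For every $\Gamma$ and $b$, one finite set of inputs determines all functions $s\mapsto P_1(s)\cdots P_r(s)$, where $r$ is arbitrary and each $P_i$ is copyless with at most $b$ auxiliary predicates of at most $b$ list arguments.

**Proof** Erasing the constants from the auxiliary clauses of $P_i$ leaves, up to renaming, one of finitely many programs. Call it the *frame* of $P_i$. Programs with the same frame have the same predicate at each input and the same type at each context. Run all $P_i$ side by side, using one predicate for each choice of a predicate in every frame. The control of the combined program is bounded in terms of $\Gamma$ and $b$, so Theorem 3 applies. □

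Albert, Culik and Karhumäki proved that a context-free language has a computable finite test set for pairs of morphisms [ACK82]. The next corollary extends this to products of any length.

**Corollary 2** Every context-free language has a computable finite subset such that any two functions of the form (4) that agree on the subset agree on the language.

**Proof** Take a grammar with $v$ nonterminals, and use its productions as constructors. Give each nonterminal a predicate whose $i$th argument is $h_i$ of the derived word. Add one predicate without list arguments for ill-formed trees. The output is (4) for the start symbol, and $\varepsilon$ otherwise.

A nontrivial context is either ill-formed or leads from one nonterminal to another with the identity skeleton. So the control is at most $v^2+2$, whatever $r$ is. By Theorem 3, the words with derivation trees of size less than $N$ form the required subset. □

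## 7 Conclusion

The size of the good examples needed for a structurally recursive program is bounded in terms of its data type and its control. The number of hidden arguments and the amount of constant text play no part. For weakly reducing programs on lists the exact bound is four, and the hidden arguments and their directions are recovered in polynomial time.

Two problems remain open. For general control, our bound $N$ and the exponent in Theorem 4 are very large, and we obtain a program of the class only by enumeration. A polynomial construction like that of Theorem 2 would be preferable. Also, programs with unbounded copying, such as the one that concatenates all prefixes of a list, have infinite control. We do not know whether an analogue of Theorem 3 holds for programs of bounded polynomial degree.
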